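\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\Dl}{D_{f,\nu}^{\lambda}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Tractability Threshold for Moreau Envelopes of $f$-Divergences with Finite Recession Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
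\maketitle

\begin{abstract}
Particle flows of $f$-divergences regularized by a squared maximum mean discrepancy (MMD) solve a convex problem over measures in each step.
For a finite recession constant, Stein, Neumayer, Rux and Steidl reduce this problem to finite dimensions under a lower bound on the regularization parameter.
We determine how far their bound can be lowered.
The representer theorem survives a factor of exactly two.
Beyond that, we give a fully polynomial algorithm that works in every dimension, down to a second, explicit threshold.
Below this threshold, the regularized total variation and a single Euler step of its flow are NP-hard to approximate, and the minimizer can have superpolynomially many support points.
Expressed through the norm of the dual solution, the threshold is sharp for every $f$ with finite recession constant.
For the inverse multiquadric kernel, the total gain is exactly $\sqrt6$.
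The threshold vanishes only for Gaussian kernels.
\end{abstract}

%--------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------
Particle methods in generative modeling need a loss that is finite for empirical measures and can be computed from the samples.
Stein, Neumayer, Rux and Steidl \cite{SNRS} build such a loss from an $f$-divergence $D_f$ and a maximum mean discrepancy (MMD) $d_K$ by setting
\begin{equation}\label{eq:def}
\Dl(\mu)\coloneqq\min_{\sigma\in\M_+(\R^d)}\Big\{D_f(\sigma\mid\nu)+\frac1{2\lambda}d_K(\mu,\sigma)^2\Big\},\qquad\lambda>0.
\end{equation}
Each step of their particle scheme solves \eqref{eq:def} once.
For an infinite recession constant $f'_\infty$, the minimizer lives on the samples.
For a finite one, as for the total variation, Hellinger and Jensen--Shannon divergences, it may charge any point of $\R^d$.
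Given a kernel $K(x,y)=\phi(|x-y|^2)$, it is shown in \cite[Lem.~24]{SNRS} that the minimizer remains on the samples if
\begin{equation}\label{eq:A}
\lambda f'_\infty\ge\theta\,d_K(\mu,\nu)\tag{$\mathrm A_\theta$}
\end{equation}
for some $\theta>2\sqrt{\phi(0)}$.
This condition governs the choice of $\lambda$ and the annealing in their experiments with $f'_\infty<\infty$.
It is a real restriction, since $D_f$ is recovered only as $\lambda\to0$.

In this paper, we find out how small $\theta$ can be.
First, we show that the minimizer always stays on the samples precisely if $\theta\ge\sqrt{\phi(0)}$.
Our main result is that the problem remains tractable after the minimizer has left the samples, and that it stops being tractable at
\begin{equation}\label{eq:thetastar}
\theta_*\coloneqq\sqrt{\phi(0)-\frac{\phi'(0)^2}{\phi''(0)}}.
\end{equation}
For $\theta>\theta_*$, we compute $\Dl(\mu)$ and the particle velocities up to $\varepsilon$ in time polynomial in the number of samples, the dimension, $1/\lambda$ and $1/\varepsilon$.
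For $\theta<\theta_*$, both tasks are NP-hard for the total variation.
Hence $\theta_*$ is the best constant that works for all $f$, unless $\mathrm P=\mathrm{NP}$.
For the inverse multiquadric kernel used in \cite{SNRS}, we have $\theta_*=\sqrt{2\phi(0)/3}$, see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
$\theta/\sqrt{\phi(0)}$ & instances satisfying \eqref{eq:A} & reference\\\midrule
$>2$ & representer theorem holds & \cite{SNRS}\\
$\ge1$ & representer theorem holds, and $1$ is optimal & Theorem~\ref{thm:repr}\\
$>\sqrt{2/3}\approx0.816$ & polynomial time for every $f$ & Theorem~\ref{thm:alg}\\
$<\sqrt{2/3}$ & NP-hard for the total variation & Theorem~\ref{thm:hard}\\
$<0.619$ & NP-hard for every $f$ with $f'_\infty<\infty$ & Theorem~\ref{thm:hard}\\\bottomrule
\end{tabular}
\caption{The regimes for the inverse multiquadric $\phi(r)=(c+r)^{-1/2}$, $c>0$.}\label{tab}
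\end{table}

The role of \eqref{eq:A}, both in \cite{SNRS} and here, is to bound the norm of the dual solution.
If we impose that norm bound directly, then $\theta_*$ is the exact threshold for evaluating $\Dl$ for each individual $f$ with $f'_\infty<\infty$.

The transition has a geometric cause, which needs no complexity assumption.
Above $\theta_*$, the set where the minimizer can create new mass has a doubling constant that is independent of $d$, so it can be searched scale by scale.
Below $\theta_*$, the dual solution can be almost maximal on a whole sphere, and there are instances with $N$ samples whose minimizer has $2^{N^c}$ support points.
The constant $\theta_*$ is zero exactly for Gaussian kernels.
Unless $\mathrm P=\mathrm{NP}$, these are therefore the only kernels in our class for which \eqref{eq:def} is tractable at every fixed $\lambda$.

\subsection{Related work}
The functional \eqref{eq:def} goes back to \cite{GAG} for the Kullback--Leibler divergence, and the $\chi^2$-divergence is treated in \cite{CMG}.
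Both have $f'_\infty=\infty$.
For $f'_\infty<\infty$, the closest result is \cite[Lem.~24]{SNRS}.
We know of no earlier complexity bounds for \eqref{eq:def} outside its range.

For the total variation, \eqref{eq:def} is a variant of the Beurling LASSO with a kernel data term, see \cite{DGMM}.
Such problems are commonly solved by conditional gradient methods \cite{BP}, which repeatedly maximize a nonconcave function.
Our outer iteration is of this type.
The new part is the maximization.

Kernel expansions with positive weights are maximized in the literature on mode finding.
Quasi-polynomial algorithms are given in \cite{LLM,LMW}, and \cite{LMW} proves NP-hardness for the box kernel.
Our expansions have weights of both signs, so our lower bounds do not apply to that problem.
We use the fixed point equation of the mean shift method \cite{CM}.
Kernels placed at the vertices of a simplex were used to create additional modes in \cite{EFR}.

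A related picture arises for the closest product state in quantum learning.
Bakshi et al.\ \cite{BBK} give a fully polynomial algorithm when the optimal fidelity exceeds $5/6$ and prove hardness in general, without locating the transition.
Like them, we maintain a cover of all good candidates.
They extend it coordinate by coordinate, while we refine it scale by scale.
Our reduction uses Nesterov's cubic reformulation \cite{N} of the Motzkin--Straus theorem \cite{MS}.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the setting.
In Section~\ref{sec:repr}, we construct empirical measures with a prescribed dual candidate and deduce the optimal constant in the representer theorem.
Section~\ref{sec:above} contains the algorithm, and Section~\ref{sec:below} the matching lower bounds.
Open points are listed in Section~\ref{sec:concl}.

%--------------------------------------------------------------
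\section{MMD-regularized \texorpdfstring{$f$}{f}-Divergences of Empirical Measures}\label{sec:prelim}
%--------------------------------------------------------------
We first state our assumptions, then the duality results that we take from \cite{SNRS}, and finally the model of computation.

\subsection{Radial Kernels and Entropy Functions}
We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $B_R(u)$ for the closed ball in $\R^d$.

\begin{assumption}\label{ass:K}
The kernel is $K(x,y)=\phi(|x-y|^2)$, where $\phi\in\mathcal C^2([0,\infty))$ is completely monotone, nonzero and vanishes at infinity.
\end{assumption}

By Bernstein's theorem, there is a non-negative measure $\omega$ on $(0,\infty)$ with
\[
\phi(r)=\int e^{-tr}\dd\omega(t),\qquad\omega_j\coloneqq\int t^j\dd\omega(t),
\]
and $\omega_j=(-1)^j\phi^{(j)}(0)\in(0,\infty)$ for $j=0,1,2$.
Thus $\theta_*^2=\omega_0-\omega_1^2/\omega_2$.
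This is zero if and only if $\omega$ is a point mass, that is, $K$ is Gaussian.

Let $\HK\subset\mathcal C_0(\R^d)$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|$.
The kernel mean embedding $m_\xi\coloneqq\int K(\cdot,z)\dd\xi(z)$ is injective on finite signed measures.
It satisfies $\langle p,m_\xi\rangle=\int p\dd\xi$, and $d_K(\mu,\nu)\coloneqq\|m_\mu-m_\nu\|$.
For $p\in\HK$ and unit vectors $v_1,\dots,v_j$, we have
\begin{equation}\label{eq:der}
|p(x)|\le\sqrt{\omega_0}\,\|p\|,\qquad|\partial_{v_1}\cdots\partial_{v_j}p(x)|\le\sqrt{(2j-1)!!\,2^j\omega_j}\;\|p\|\quad\text{if }\omega_j<\infty.
\end{equation}
Indeed, $e^{-t|x|^2}=\mathbb E\,e^{i\langle w_t,x\rangle}$ for $w_t\sim\mathcal N(0,2tI)$.
So the derivative is a functional of squared norm $\int\mathbb E\prod_i\langle w_t,v_i\rangle^2\dd\omega(t)$, and H\"older's inequality applies.

\begin{assumption}\label{ass:f}
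The function $f\colon\R\to[0,\infty]$ is convex, lower semicontinuous, infinite on $(-\infty,0)$, and vanishes exactly at $1$.
Its recession constant $a\coloneqq f'_\infty=\lim_{t\to\infty}f(t)/t$ is finite.
\end{assumption}

Then $0<f(2)\le a$ and $f(s+t)\le f(s)+at$ for $s,t\ge0$.
The conjugate $f^*$ is finite on $(-\infty,a)$, with $f^*(0)=0$ and $f^*(t)\ge t$.
For the Lebesgue decomposition $\sigma=\rho\nu+\sigma^s$, one sets
\[
D_f(\sigma\mid\nu)\coloneqq\int f(\rho)\dd\nu+a\,\sigma^s(\R^d).
\]
The total variation belongs to $f_{\TV}(t)=|t-1|$, $t\ge0$.
Assumptions~\ref{ass:K} and~\ref{ass:f} are in force throughout.

\subsection{Primal and Dual Problems}
An \emph{instance} consists of $\lambda>0$ and empirical measures $\mu=\frac1N\sum_{i=1}^N\delta_{x_i}$ and $\nu=\frac1M\sum_{j=1}^M\delta_{y_j}$, where points may repeat.
We put $Z\coloneqq\supp\mu\cup\supp\nu$, $g_\sigma\coloneqq(m_\mu-m_\sigma)/\lambda$, and
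\[
J(\sigma)\coloneqq D_f(\sigma\mid\nu)+\frac\lambda2\|g_\sigma\|^2,\qquad
L(p)\coloneqq\int p\dd\mu-\int f^*(p)\dd\nu-\frac\lambda2\|p\|^2.
\]
By \cite[Cors.~9, 10, 14]{SNRS}, $J$ has a unique minimizer $\hat\sigma\in\M_+(\R^d)$, and $L$ has a unique maximizer $\hat p$ on $\{p\in\HK:p\le a\}$.
They satisfy
\[
J(\hat\sigma)=L(\hat p)=\Dl(\mu),\qquad\hat p=g_{\hat\sigma}.
\]
Moreover, $\mu\mapsto\hat p$ is the gradient of $\Dl$, and it is $\frac1\lambda$-Lipschitz with respect to $d_K$.
An Euler step of the Wasserstein gradient flow moves $x_i$ with velocity $-\nabla\hat p(x_i)$.

Since $\hat p=0$ for $\mu=\nu$, we get $\|\hat p\|\le d_K(\mu,\nu)/\lambda$.
Hence \eqref{eq:A} implies
\begin{equation}\label{eq:B}
\theta\,\|\hat p\|\le a.\tag{$\mathrm B_\theta$}
\end{equation}

\begin{lemma}\label{lem:gap}
If $J(\sigma)$ and $L(p)$ are finite and $\sigma=\rho\nu+\sigma^s$, then
\begin{gather*}
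J(\sigma)-L(p)=\Delta(\sigma,p)+\frac\lambda2\|p-g_\sigma\|^2,\\
\text{where}\quad\Delta(\sigma,p)\coloneqq\int\big(f(\rho)+f^*(p)-\rho p\big)\dd\nu+\int(a-p)\dd\sigma^s.
\end{gather*}
We have $\Delta(\sigma,p)\ge0$ if $p\le a$ on $\supp\sigma^s$.
Further, $\Delta(\hat\sigma,\hat p)=0$ and $\supp\hat\sigma^s\subset\{\hat p=a\}$.
\end{lemma}

\begin{proof}
For the identity, insert $\int p\dd\mu=\int p\dd\sigma+\lambda\langle p,g_\sigma\rangle$ into $L(p)$.
The first integrand of $\Delta$ is non-negative by the Fenchel--Young inequality.
The last claims follow from $J(\hat\sigma)=L(\hat p)$.
\end{proof}

We call $\{\hat p=a\}$ the \emph{contact set}.
It is compact.
By injectivity of the embedding, $\hat p\in\operatorname{span}\{K(\cdot,z):z\in Z\}$ is equivalent to $\supp\hat\sigma\subset Z$.
This is the conclusion of the representer theorem.

\subsection{Model of Computation}
We work with Turing machines, and $f$, $\phi$ and $\theta$ are fixed.
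The input consists of an instance with rational data, in any dimension $d$, and a rational $\varepsilon>0$.
To \emph{evaluate} $\Dl(\mu)$ means to compute it up to an additive error $\varepsilon$.
For this task, \emph{polynomial time} means polynomial in the input length, $1/\lambda$ and $1/\varepsilon$.
A task is \emph{NP-hard} on a class of instances if a polynomial time algorithm for this class implies $\mathrm P=\mathrm{NP}$.
Only the statements on running times and NP-hardness use the next assumption.

\begin{assumption}\label{ass:comp}
The number $a$ and the values of $f,\phi,\phi',\phi''$ at rational arguments can be computed up to $2^{-j}$ in time polynomial in $j$ and the length of the argument, where the value $\infty$ is recognized.
Further, $\phi(r)=O(r^{-c})$ for some $c>0$.
\end{assumption}

This covers the three divergences named in the introduction, with Gaussian or inverse multiquadric kernels that have rational parameters.

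%--------------------------------------------------------------
\section{The Range of the Representer Theorem}\label{sec:repr}
%--------------------------------------------------------------
All our examples are built backwards.
We choose a function $p$ and construct an instance for which $p$ almost solves the dual problem if the constraint $p\le a$ is imposed on $Z$ only.
The behavior of the true problem then depends on whether $\sup p$ exceeds $a$.

\subsection{Instances with a Prescribed Dual Candidate}

\begin{lemma}\label{lem:real}
Let $0<b<a$ and $\lambda,\eta\in(0,1]$.
Let $\xi=\xi^+-\xi^-$ be a signed measure that consists of $k$ atoms in $B_{R'}(0)$, with $\lambda\|\xi\|_{\TV}\le1$.
Assume that $p\coloneqq m_\xi$ satisfies $0\le p\le b$ on $\supp\xi$.
Then there are empirical measures $\mu,\nu$ with $N=M\le Ck/(\lambda\eta)^2$, where $C=C(f,\phi,b)$, and a non-negative measure $\sigma\ll\nu$ such that:
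\begin{enumerate}
\item $p\le b$ on $Z$, and $J(\sigma)\le L(p)+\lambda\eta^2/2$.
\item $d_K(\mu,\nu)\le\lambda(\|m_{\xi^+}\|+\eta)$. For $f=f_{\TV}$, also $d_K(\mu,\nu)\le\lambda(\|p\|+\eta)$.
\item $\mu$ and $\nu$ are invariant under all orthogonal maps that preserve $\xi$ and fix $e_d$.
\end{enumerate}
Suppose further that Assumption~\ref{ass:comp} holds and that $\xi$ has rational atoms with polynomial time computable weights.
Then measures with i) and ii) can be computed in time polynomial in the size of $\xi$, $1/\lambda$ and $1/\eta$, and the diameter of $Z$ is polynomial in $R',k,1/\lambda,1/\eta$.
\end{lemma}

\begin{proof}
Choose $\bar\rho\ge1$ with $f(t)\ge bt$ for $t\ge\bar\rho$.
For $y\in\supp\xi^-$, we have $0\le p(y)\le b$.
So $t\mapsto tp(y)-f(t)$ attains its supremum $f^*(p(y))$ in $[1,\bar\rho]$, where it is $a$-Lipschitz.
A grid search gives $\rho(y)\in[1,\bar\rho]$ with
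\[
f(\rho(y))+f^*(p(y))-\rho(y)p(y)\le2a/N.
\]
For $f_{\TV}$, we take $\rho(y)=1$.

Round the weights of $\lambda\xi^+$ and $\lambda\xi^-/\rho$ down to multiples of $1/N$, with errors at most $2/N$.
This gives measures $\mu_1$ and $\nu_1$ of mass at most one.
Complete them to probability measures $\mu=\mu_1+\mu_2$ and $\nu=\nu_1+\nu_2$, where each of $\mu_2,\nu_2$ puts mass $1/N$ on some of the points $(R'+jR)e_d$, $j=1,\dots,N$.
At these points, $|p|\le\phi(R^2)/\lambda$.
Moreover,
\[
\|m_{\mu_2}\|^2,\ \|m_{\nu_2}\|^2\le\phi(0)/N+\phi(R^2).
\]

Set $\sigma\coloneqq\rho\nu_1+\nu_2$ and $\xi'\coloneqq\xi^-/\rho$.
The embeddings of $\mu-\sigma-\lambda\xi$ and of $\mu-\nu-\lambda(\xi^+-\xi')$ have norm $O(k/N+N^{-1/2}+\phi(R^2)^{1/2})$.
As $f^*$ is Lipschitz on $[-b,b]$, we also get $\Delta(\sigma,p)=O(1/N+\phi(R^2)/\lambda)$ once $\phi(R^2)\le\lambda b$.
Take $N=\lfloor Ck/(\lambda\eta)^2\rfloor$ and $R$ with $\phi(R^2)\le(\lambda\eta)^2/C$ for a large $C$.
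Then Lemma~\ref{lem:gap} yields i), and $d_K(\mu,\nu)\le\lambda(\|m_{\xi^+}-m_{\xi'}\|+\eta)$.

For $f_{\TV}$, we have $m_{\xi^+}-m_{\xi'}=p$.
In general, $0\le m_{\xi'}\le m_{\xi^-}\le m_{\xi^+}$ on $\supp\xi^-$, so that
\[
\|m_{\xi^+}-m_{\xi'}\|^2=\|m_{\xi^+}\|^2-\int(2m_{\xi^+}-m_{\xi'})\dd\xi'\le\|m_{\xi^+}\|^2.
\]
This proves ii).
For iii), we make the same choices at all atoms of an orbit.
Under Assumption~\ref{ass:comp}, a polynomially large integer $R$ suffices, and all steps above only need inverse polynomial precision.
\end{proof}

\begin{lemma}\label{lem:cons}
In the setting of Lemma~\ref{lem:real}, let $\delta\coloneqq\max(\sup p-a,0)$.
\begin{enumerate}
\item If $\delta=0$, then $\Dl(\mu)\ge J(\sigma)-\lambda\eta^2/2$.
\item If $\delta\ge3\sqrt{\phi(0)}\,\eta$, then $\Dl(\mu)\le J(\sigma)-2\lambda\eta^2$ and $\supp\hat\sigma\not\subset Z$.
\item In any case, $\|\hat p-p\|\le2\eta+\sqrt{\delta/a}\;d_K(\mu,\nu)/\lambda$.
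\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:gap}, applied to $(\sigma,p)$ and $(\sigma,\hat p)$, gives
\begin{equation}\label{eq:two}
\|p-g_\sigma\|\le\eta,\qquad\frac\lambda2\|\hat p-g_\sigma\|^2\le J(\sigma)-\Dl(\mu).
\end{equation}
\begin{enumerate}
\item Here $p$ is feasible, so $\Dl(\mu)\ge L(p)$.
\item Since $\hat p\le a$, we have $\|\hat p-p\|\ge\delta/\sqrt{\phi(0)}\ge3\eta$, and \eqref{eq:two} gives the first claim.
By Lemma~\ref{lem:gap}, every $\sigma'$ supported on $Z$ satisfies $J(\sigma')\ge L(p)\ge J(\sigma)-\lambda\eta^2/2>\Dl(\mu)$.
\item The function $\frac a{a+\delta}p$ is feasible, $L$ is concave, and $L(0)=0$.
Hence $\Dl(\mu)\ge\frac a{a+\delta}L(p)$.
From $f^*(t)\ge t$, we get $L(p)\le d_K(\mu,\nu)^2/(2\lambda)$.
Now \eqref{eq:two} yields $\|\hat p-g_\sigma\|^2\le\eta^2+\delta\,d_K(\mu,\nu)^2/(a\lambda^2)$, and the claim follows.\qedhere
\end{enumerate}
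\end{proof}

\subsection{The Optimal Constant}

\begin{theorem}\label{thm:repr}\hfill
\begin{enumerate}
\item If \eqref{eq:A} or \eqref{eq:B} holds with $\theta=\sqrt{\phi(0)}$, then $\supp\hat\sigma\subset Z$.
\item For every $\theta<\sqrt{\phi(0)}$ and $d\ge1$, there is an instance with \eqref{eq:A} and $\supp\hat\sigma\not\subset Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item If the contact set is empty, then $\hat\sigma\ll\nu$.
If $\hat p(x)=a$, then equality holds in $\langle\hat p,K(\cdot,x)\rangle\le\sqrt{\phi(0)}\|\hat p\|\le a$.
Thus $\hat p=cK(\cdot,x)$ with $c>0$, and $0\le\hat\sigma=\mu-\lambda c\,\delta_x\le\mu$.
\item Since $\phi'(0)<0$, we have $u\coloneqq\frac12(\phi(0)+\phi(4\tau^2))<v\coloneqq\phi(\tau^2)$ for small $\tau>0$.
Let $\xi\coloneqq\frac a{u+v}(\delta_{\tau e_1}+\delta_{-\tau e_1})$.
Then $p=2au/(u+v)<a$ on $\supp\xi$, while $p(0)=2av/(u+v)>a$.
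As $\tau\to0$, we have $\|m_{\xi^+}\|\to a/\sqrt{\phi(0)}$.
Choose $\tau$ and then $\eta$ small, and apply Lemma~\ref{lem:real}\,ii) and Lemma~\ref{lem:cons}\,ii).\qedhere
\end{enumerate}
\end{proof}

%--------------------------------------------------------------
\section{Computation Above the Threshold}\label{sec:above}
%--------------------------------------------------------------
In this section, $\theta>\theta_*$ is fixed.
We first show how to maximize a function whose maximum is at least $\theta$ times its norm.
Then we use this to solve the dual problem.

\subsection{Critical Points of Kernel Expansions}
Let $\xi$ be a compactly supported signed measure such that $h\coloneqq m_\xi$ has norm $\|h\|\le1$.
We study
\[
S\coloneqq\{x\in\R^d:\nabla h(x)=0,\ h(x)\ge\theta\}.
\]
In this subsection, constants depend only on $\phi$ and $\theta$.
Let $h_t\coloneqq\int e^{-t|\cdot-z|^2}\dd\xi(z)$, and let $\|\cdot\|_t$ be the norm that belongs to the kernel $e^{-t|x-y|^2}$.
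Then
\begin{equation}\label{eq:mix}
h=\int h_t\dd\omega(t),\qquad\int\|h_t\|_t^2\dd\omega(t)=\|h\|^2\le1,
\end{equation}
and \eqref{eq:der} holds for $h_t$ with $t^j$ in place of $\omega_j$.
With
\[
W(x)\coloneqq-\int\phi'(|x-z|^2)\dd\xi(z)=\int t\,h_t(x)\dd\omega(t),\qquad F_t(x)\coloneqq\int z\,e^{-t|x-z|^2}\dd\xi(z),
\]
the condition $\nabla h(x)=0$ becomes the mean shift equation
\begin{equation}\label{eq:ms}
W(x)\,x=\int t\,F_t(x)\dd\omega(t).
\end{equation}
It constrains $x$ only if $W(x)$ stays away from zero.
This is where $\theta_*$ enters.

\begin{lemma}\label{lem:W}
If $h(x)\ge\theta$, then $W(x)\ge\gamma\coloneqq\frac{\omega_2}{\omega_1}(\theta-\theta_*)>0$.
\end{lemma}

\begin{proof}
We have $\int(1-\frac{\omega_1}{\omega_2}t)^2\dd\omega=\theta_*^2$ and $|h_t(x)|\le\|h_t\|_t$.
By the Cauchy--Schwarz inequality and \eqref{eq:mix},
\[
h(x)-\frac{\omega_1}{\omega_2}W(x)=\int\Big(1-\frac{\omega_1}{\omega_2}t\Big)h_t(x)\dd\omega(t)\le\theta_*.\qedhere
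\]
\end{proof}

\begin{lemma}[Dimension-free doubling]\label{lem:doubling}
There is a constant $C_0=C_0(\phi,\theta)$ such that, for all $u\in\R^d$ and $R>0$, the set $S\cap B_R(u)$ is covered by $C_0$ balls of radius $3R/8$.
\end{lemma}

\begin{proof}
We may assume that $u=0$ and $S\cap B_R(0)\ne\emptyset$.
It suffices to find a positive semidefinite matrix $Q$ with
\begin{equation}\label{eq:Q}
\tr Q\le C_1R^2,\qquad|\langle v,x\rangle|\le\sqrt{v^\tT Qv}+\frac R8\quad\text{for all }x\in S\cap B_R(0),\ |v|=1.
\end{equation}
Indeed, let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue above $R^2/64$.
Then $\dim V\le64C_1$.
Taking $v\perp V$ in \eqref{eq:Q} shows that $S\cap B_R(0)$ lies within distance $R/4$ of $V$.
So we can use an $R/8$-net of $V\cap B_R(0)$ as centers.

To construct $Q$, we introduce the tensors $T_j(t)\coloneqq\int e^{-t|z|^2}z^{\otimes j}\dd\xi(z)$.
Expanding $e^{2t\langle z,z'\rangle}$ into its power series gives
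\begin{equation}\label{eq:fock}
\|h_t\|_t^2=\sum_{j\ge0}\frac{(2t)^j}{j!}|T_j(t)|^2.
\end{equation}

\textbf{Case 1:} \emph{$R\le R_0$, where $R_0$ is chosen below.}
By \eqref{eq:der}, for $|x|\le R$, both $t|h_t(x)-h_t(0)|$ and the operator norm of $\nabla^2h_t(x)-\nabla^2h_t(0)$ are at most $Ct\min(1,\sqrt tR)\|h_t\|_t$.
Hence $|W(x)-W(0)|$ and the operator norm of $\nabla^2h(x)-\nabla^2h(0)$ are at most
\[
\epsilon(R)\coloneqq C\Big(\int t^2\min(1,tR^2)\dd\omega(t)\Big)^{1/2}.
\]
This tends to zero with $R$, and we fix $R_0$ with $\epsilon(R_0)\le\gamma/12$.
A direct computation shows $\nabla^2h(0)=-2W(0)I+A$, where
\[
A\coloneqq4\int\phi''(|z|^2)\,zz^\tT\dd\xi(z)=\int4t^2\,T_2(t)\dd\omega(t).
\]
By \eqref{eq:fock} and \eqref{eq:mix}, its Frobenius norm satisfies $|A|\le\sqrt8\int t\|h_t\|_t\dd\omega\le\sqrt{8\omega_2}$.
For $x\in S\cap B_R(0)$, a Taylor expansion of $\nabla h(x)=0$ yields
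\[
\big|2W(x)\,x-\nabla h(0)-Ax\big|\le3\epsilon(R)R\le\gamma R/4.
\]
Together with Lemma~\ref{lem:W}, this gives the second part of \eqref{eq:Q} for
\begin{equation}\label{eq:Q1}
Q\coloneqq\frac1{2\gamma^2}\big(\nabla h(0)\nabla h(0)^\tT+R^2A^2\big).
\end{equation}
The ball contains a critical point, so $|\nabla h(0)|\le\sqrt{12\omega_2}\,R$ by \eqref{eq:der}.
The trace bound follows.

\textbf{Case 2:} \emph{$R>R_0$.}
Let $\alpha\coloneqq R^2/(1+R^2)$ and
\[
Q_t\coloneqq\iint z\,z'^{\tT}\,e^{-t(|z|^2+|z'|^2-2\alpha\langle z,z'\rangle)}\dd\xi(z)\dd\xi(z').
\]
Writing $T_{j+1}(t)v$ for the contraction of one index with $v$, we have
\[
v^\tT Q_tv=\sum_{j\ge0}\frac{(2t\alpha)^j}{j!}|T_{j+1}(t)v|^2\ge0.
\]
Since $(j+1)\alpha^j\le1/(1-\alpha)=1+R^2$, equation \eqref{eq:fock} implies
\begin{equation}\label{eq:trQt}
2t\tr Q_t\le(1+R^2)\|h_t\|_t^2.
\end{equation}
For $|x|\le R$, the Cauchy--Schwarz inequality gives
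\[
|\langle v,F_t(x)\rangle|\le e^{-t|x|^2}\sum_{j\ge0}\frac{(2t)^j}{j!}|T_{j+1}(t)v|\,|x|^j\le e^{t|x|^2(1/\alpha-1)}\sqrt{v^\tT Q_tv}\le e^t\sqrt{v^\tT Q_tv}.
\]
For large $t$, we use instead that $tF_t(x)=\frac12\nabla h_t(x)+th_t(x)x$.
By \eqref{eq:der}, this has norm at most $(1+R)\,t\|h_t\|_t$ if $t\ge1$.
Fix $t_0\ge1$ with $(1+1/R_0)(\int_{t>t_0}t^2\dd\omega)^{1/2}\le\gamma/8$.
Splitting \eqref{eq:ms} at $t_0$, we obtain for $x\in S\cap B_R(0)$ that
\[
\gamma|\langle v,x\rangle|\le e^{t_0}\sqrt{\omega_1}\Big(\int t\,v^\tT Q_tv\dd\omega(t)\Big)^{1/2}+\frac{\gamma R}8.
\]
This is the second part of \eqref{eq:Q} for
\begin{equation}\label{eq:Q2}
Q\coloneqq\frac{e^{2t_0}\omega_1}{\gamma^2}\int tQ_t\dd\omega=-\frac{e^{2t_0}\omega_1}{\gamma^2}\iint z\,z'^{\tT}\phi'\big(|z|^2+|z'|^2-2\alpha\langle z,z'\rangle\big)\dd\xi(z)\dd\xi(z').
\end{equation}
The trace bound follows from \eqref{eq:trQt}, \eqref{eq:mix} and $R>R_0$.
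\end{proof}

The matrices \eqref{eq:Q1} and \eqref{eq:Q2} are explicit, so the cover can be computed.

\begin{proposition}\label{prop:max}
Let Assumption~\ref{ass:comp} hold, and let $\xi$ consist of finitely many rational atoms, with $\|m_\xi\|\le1$.
In time polynomial in the size of $\xi$, $\|\xi\|_{\TV}$ and $1/\eta$, one can compute a point $x$ such that $h=m_\xi$ satisfies $h(x)\ge\sup h-\eta$ whenever $\sup h\ge\theta$.
\end{proposition}

\begin{proof}
If $\sup h\ge\theta$, then the supremum is attained in $S$.
By convexity, $r|\phi'(r)|\le\phi(0)$.
So Lemma~\ref{lem:W} shows that every point of $S$ lies within distance $R_1\coloneqq(\phi(0)\|\xi\|_{\TV}/\gamma)^{1/2}$ of an atom of $\xi$.

Start with the balls of radius $R_1$ around the atoms.
In each round, compute $Q$ for every ball, and discard the ball if $\tr Q>2C_1R^2$.
Otherwise, replace it by boundedly many balls of radius $R/2$, as in the proof of Lemma~\ref{lem:doubling}.
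The balls cover $S$ at all times.
After $O(\log(2+R_1/\eta))$ rounds, there are polynomially many of them, and their radius is below $\eta/(2\sqrt{2\omega_1})$.
Since $h$ is $\sqrt{2\omega_1}$-Lipschitz, we can return the center with the largest value of $h$, computed up to $\eta/4$.

Finite precision suffices.
Replacing $Q$ by a symmetric matrix within $10^{-4}R^2/d$ in operator norm keeps $\dim V$ bounded and increases the distance to $V$ by at most $R/100$.
So the margin between $3R/8$ and $R/2$ allows for an approximate diagonalization and for rounding the centers to a dyadic grid of mesh about $R/(100\sqrt d)$.
\end{proof}

\subsection{Evaluation of \texorpdfstring{$\Dl$}{the Regularized Divergence}}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass:comp} hold and $\theta>\theta_*$.
For instances with \eqref{eq:B}, and in particular for those with \eqref{eq:A}, one can compute $\Dl(\mu)$ and all velocities $-\nabla\hat p(x_i)$ up to $\varepsilon$ in polynomial time.
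\end{theorem}

\begin{proof}
We have $d_K(\mu,\nu)^2\le2\phi(0)$.
Hence we may assume $\lambda=O(1/\varepsilon)$, since otherwise zero is a valid output.
From $f(t)\ge f(2)(t-2)$, $a\ge f(2)$ and $D_f(\hat\sigma\mid\nu)\le J(\nu)\le\phi(0)/\lambda$, we get
\[
\hat\sigma(\R^d)\le\Lambda\coloneqq2+\frac{\phi(0)}{\lambda f(2)}.
\]
Put $\Phi(\sigma,p)\coloneqq\int p\dd\sigma-D_f(\sigma\mid\nu)$.
Let $\mathcal B\coloneqq\{p:\|p\|\le a/\theta\}$, which contains $\hat p$.

Given a finite kernel expansion $p\in\mathcal B$ and $\eta>0$, we define $\sigma\coloneqq\rho\nu+w\delta_x$ as follows.
For $y\in\supp\nu$, let $\rho(y)$ maximize $tp(y)-f(t)$ over $[0,M\Lambda]$ up to $\eta$.
A search on a grid containing $1$ achieves this, since moving $t$ towards $1$ does not increase $f(t)$.
Proposition~\ref{prop:max}, applied to $\theta p/a$, gives a point $x$ with $p(x)\ge\sup p-\eta/\Lambda$ whenever $\sup p\ge a$.
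Set $w\coloneqq\Lambda$ if $p(x)>a$, and $w\coloneqq0$ otherwise.
Then
\begin{equation}\label{eq:Phi}
\Phi(\sigma,p)\ge\int\big(\rho p-f(\rho)\big)\dd\nu+w\big(p(x)-a\big)\ge\Phi(\hat\sigma,p)-2\eta,\qquad\Phi(\hat\sigma,\hat p)\ge\Phi(\sigma,\hat p).
\end{equation}
The first inequality also holds for $x\in\supp\nu$, because $f(s+t)\le f(s)+at$.
The last one restates $\Delta(\sigma,\hat p)\ge0=\Delta(\hat\sigma,\hat p)$.
Adding the two estimates yields
\[
\langle g_\sigma-\hat p,\,p-\hat p\rangle\le2\eta/\lambda.
\]
Moreover, $\|g_\sigma-\hat p\|\le\Gamma\coloneqq\sqrt{\phi(0)}(M+2)\Lambda/\lambda$.

Now fix $\alpha\in(0,1)$, and set $\eta\coloneqq\lambda\alpha$ and $p_0\coloneqq0$.
Let $\sigma_j$ be the measure constructed from $p_j$, and let $p_{j+1}$ be the projection of $(1-\alpha)p_j+\alpha g_{\sigma_j}$ onto $\mathcal B$.
Then
\begin{equation}\label{eq:rec}
\|p_{j+1}-\hat p\|^2\le(1-\alpha)\|p_j-\hat p\|^2+\alpha^2(4+\Gamma^2),
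\end{equation}
so that $\|p_j-\hat p\|^2\le e^{-\alpha j}a^2/\theta^2+\alpha(4+\Gamma^2)$.
Thus any inverse polynomial accuracy is reached in polynomially many steps.
By \eqref{eq:der}, this gives the velocities.
For the value, note that $\Dl(\mu)=\int\hat p\dd\mu-\Phi(\hat\sigma,\hat p)-\frac\lambda2\|\hat p\|^2$ and that \eqref{eq:Phi} implies
\[
|\Phi(\sigma_j,p_j)-\Phi(\hat\sigma,\hat p)|\le2\eta+\lambda\Gamma\|p_j-\hat p\|.
\]

It remains to bound the cost of a step.
The projection is a rescaling by a factor of at most one.
So $p_j$ is the embedding of a measure with at most $N+M+j$ atoms and total variation at most $(1+(M+1)\Lambda)/\lambda$.
Each new atom lies on a dyadic grid of inverse polynomial mesh, at polynomial distance from an earlier atom.
Hence each call of Proposition~\ref{prop:max} takes polynomial time.
Testing $p(x)>a$ only up to $\eta/\Lambda$, and rounding $p_{j+1}$ within $\mathcal B$ up to $\alpha^2$ in norm, merely changes the constant $4$ in \eqref{eq:rec}.
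\end{proof}

\begin{remark}\label{rem:gauss}
Every instance satisfies \eqref{eq:A} with $\theta=\lambda a/\sqrt{2\phi(0)}$.
For a Gaussian kernel, Theorem~\ref{thm:alg} therefore covers all instances with any fixed $\lambda$.
\end{remark}

%--------------------------------------------------------------
\section{Hard Instances Below the Threshold}\label{sec:below}
%--------------------------------------------------------------
We now construct functions for which the estimate in the proof of Lemma~\ref{lem:W} is almost an equality and which are almost maximal on a whole sphere.
A small perturbation then encodes a graph on this sphere.
Unless stated otherwise, $K$ is not Gaussian.
Besides $\theta_*$, we use
\[
\theta_\circ\coloneqq\sup_{s>0}\frac{\phi(s)-\phi(0)\phi'(s)/\phi'(0)}{\sqrt{\phi(2s)}}.
\]
For $\phi(r)=(c+r)^{-1/2}$, the choice $s=4c$ gives $\theta_\circ\ge\sqrt{48\phi(0)/125}>0.619\sqrt{\phi(0)}$.

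\subsection{Kernel Expansions that Peak on a Sphere}
For $0<r_0<s$, we define
\[
\beta\coloneqq\frac{\phi'(r_0+s)}{\phi'(r_0)}\in(0,1),\qquad H(r)\coloneqq\phi(r+s)-\beta\phi(r),\qquad\Omega^2\coloneqq\phi(2s)-2\beta\phi(s)+\beta^2\phi(0).
\]

\begin{lemma}\label{lem:profile}
The function $H$ increases strictly on $[0,r_0]$ and decreases strictly to zero on $[r_0,\infty)$, and $H''(r_0)<0$.
Further, $\theta_\circ>0$, and rational values of $r_0$ and $\sqrt s$ can be chosen such that
\begin{enumerate}
\item $H(0)>\theta\,\Omega$, for any given $0<\theta<\theta_*$;
\item $H(0)>\theta\sqrt{\phi(2s)}$, for any given $0<\theta<\theta_\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r>0$, the second derivative of $\log(-\phi'(r))$ is the variance of $t$ under the normalized measure $te^{-tr}\dd\omega(t)$.
It is positive because $\omega$ is not a point mass.
So $q(r)\coloneqq\phi'(r+s)/\phi'(r)$ has a positive derivative.
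The shape of $H$ follows from $H'(r)=\phi'(r)(q(r)-q(r_0))$.

As $r_0\to0$, we have $\beta\to q(0)$ and
\[
H(0)\to\phi(s)-q(0)\phi(0)=\int_0^\infty|\phi'(r)|\big(q(r)-q(0)\big)\dd r>0.
\]
This proves $\theta_\circ>0$ and ii).
In the same limit, $H(0)/\Omega\to\int\chi_s\dd\omega/\|\chi_s\|_{L^2(\omega)}$, where
\[
\chi_s(t)\coloneqq\frac{\omega_1}{s\,\omega_2}\Big(e^{-ts}-\frac{\phi'(s)}{\phi'(0)}\Big).
\]
As $s\to0$, dominated convergence gives $\chi_s\to\chi\coloneqq1-\frac{\omega_1}{\omega_2}t$ in $L^2(\omega)$.
Since $\int\chi\dd\omega=\int\chi^2\dd\omega=\theta_*^2$, the ratio tends to $\theta_*$.
This proves i).
\end{proof}

We fix such parameters.
Let $G$ be a graph with vertices $1,\dots,n$, edge set $E\ne\emptyset$ and clique number $\kappa$.
All asymptotics below refer to $n\to\infty$ and are uniform in $G$.
Set
\[
\tau\coloneqq n^{-3},\qquad\ell\coloneqq n^{30},\qquad d\coloneqq n+|E|+\ell.
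\]
A point $z\in\R^d$ has a coordinate $z_i$ for each vertex, a coordinate $z_{ij}$ for each edge, and $\ell$ auxiliary coordinates, which come last.

The Motzkin--Straus theorem \cite{MS} states that the maximum of $\sum_{ij\in E}w_iw_j$ over the probability simplex is $\frac12(1-\frac1\kappa)$.
Following \cite{N}, we consider the cubic form $P(z)\coloneqq\sum_{ij\in E}z_iz_jz_{ij}$.
For $|z|=1$ and $\alpha\coloneqq\sum_{i\le n}z_i^2$, we have
\begin{equation}\label{eq:CS}
P(z)\le\sqrt{1-\alpha}\,\Big(\sum_{ij\in E}z_i^2z_j^2\Big)^{1/2},
\end{equation}
with equality for suitable edge coordinates.
Since $\max_\alpha\alpha^2(1-\alpha)=4/27$, we get
\begin{equation}\label{eq:pi}
\max_{|z|=1}P(z)=\pi_\kappa\coloneqq\sqrt{\tfrac2{27}\big(1-\tfrac1\kappa\big)},\qquad\pi_k-\pi_{k-1}\ge\frac2{27n^2}\quad\text{for }2\le k\le n.
\end{equation}

Let $U$ be the uniform probability measure on the $\ell$ points $\sqrt s\,e_j$ on the auxiliary axes.
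We define
\[
\xi_0\coloneqq U-\beta\delta_0,\qquad
\zeta\coloneqq\sum_{ij\in E}\ \sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,\delta_{\tau(\epsilon_1e_i+\epsilon_2e_j+\epsilon_3e_{ij})},\qquad
\xi_G\coloneqq\xi_0+\tau\zeta,
\]
and $p_G\coloneqq m_{\xi_G}$.
Note that $\|\tau\zeta\|_{\TV}\le4/n$.

\begin{lemma}\label{lem:gadget}
Let $\psi(r)\coloneqq64\,r^{3/2}|\phi'''(r)|$.
Uniformly in $z\ne0$, we have
\begin{equation}\label{eq:upper}
p_G(z)\le H(r_0)+\tau^4\psi(r_0)P(z/|z|)+O(\tau^5).
\end{equation}
Moreover, $p_G(z)=H(|z|^2)+o(1)$ uniformly on $\R^d$, and
\begin{equation}\label{eq:sup}
\sup p_G=H(r_0)+\tau^4\psi(r_0)\pi_\kappa+O(\tau^5),\qquad\|p_G\|\to\Omega,\qquad\|m_{\xi_G^+}\|\to\sqrt{\phi(2s)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|m_U\|^2=\phi(2s)+(\phi(0)-\phi(2s))/\ell$ and $m_U(0)=\phi(s)$, which gives the two limits in \eqref{eq:sup}.
Let $U'$ be a copy of $U$ on $\ell$ new axes of $\R^{d+\ell}$.
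Then $m_{U'}(z)=\phi(|z|^2+s)$ for $z\in\R^d$, and $d_K(U,U')^2\le2\phi(0)/\ell$.
Hence
\begin{equation}\label{eq:base}
\sup_{z\in\R^d}\big|m_{\xi_0}(z)-H(|z|^2)\big|=O(\tau^5).
\end{equation}
In particular, $p_G(z)=H(|z|^2)+o(1)$.
This proves \eqref{eq:upper} if $r\coloneqq|z|^2$ lies outside $I\coloneqq[r_0/2,2r_0]$.

Let $r\in I$.
The edge $ij$ contributes to $m_\zeta(z)$ the third difference
\[
\sum_{\epsilon}\epsilon_1\epsilon_2\epsilon_3\,\phi\big(r+3\tau^2-2\tau(\epsilon_1z_i+\epsilon_2z_j+\epsilon_3z_{ij})\big)=-64\tau^3z_iz_jz_{ij}\,\phi'''\big(r+O(\tau)\big).
\]
The function $\phi'''$ is negative and Lipschitz near $I$, and $\sum_{ij\in E}|z_iz_jz_{ij}|\le|z|^3$.
Therefore
\[
p_G(z)=H(r)+\tau^4\psi(r)P(z/|z|)+O(\tau^5).
\]
On $I$, we have $H(r)\le H(r_0)-c(r-r_0)^2$ for some $c>0$, and $\tau^4|\psi(r)-\psi(r_0)|\le c(r-r_0)^2+O(\tau^8)$.
This proves \eqref{eq:upper}.
For $r=r_0$, equality holds in \eqref{eq:upper}, so \eqref{eq:pi} yields the supremum.
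\end{proof}

\subsection{NP-Hardness}

\begin{theorem}\label{thm:hard}
Let Assumption~\ref{ass:comp} hold.
Evaluating $\Dl(\mu)$ is NP-hard on each of the following classes:
\begin{enumerate}
\item the instances with \eqref{eq:B}, for any $0<\theta<\theta_*$ and any $f$;
\item the instances with \eqref{eq:A}, for any $0<\theta<\theta_*$ and $f=f_{\TV}$;
\item the instances with \eqref{eq:A}, for any $0<\theta<\theta_\circ$ and any $f$;
\item all instances, for a Gaussian kernel and any $f$.
\end{enumerate}
In i)--iii), $\lambda$ can be fixed to any sufficiently small positive rational number.
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{Instances in the classes i)--iii).}
Choose $r_0$ and $s$ by Lemma~\ref{lem:profile}\,i) for the first two classes, and by Lemma~\ref{lem:profile}\,ii) for the third.
Fix $\lambda\le\min(1,H(r_0)/(2a))$.
Let $\Theta=H(r_0)+O(\tau^4)$ and $\eta\le1/n$ be arbitrary, and set $\xi\coloneqq a\,\xi_G/\Theta$ and $p\coloneqq m_\xi$.

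By Lemma~\ref{lem:gadget}, the values of $p$ on $\supp\xi$ tend to $aH(0)/H(r_0)$ or to $aH(s)/H(r_0)$.
Both numbers lie in $(0,a)$.
Further, $\|\xi\|_{\TV}\to a(1+\beta)/H(r_0)<1/\lambda$.
So for large $n$, Lemma~\ref{lem:real} applies with a fixed $b$ and gives measures $\mu,\nu,\sigma$.
By \eqref{eq:sup}, we have $\delta=O(\tau^4)$, and $d_K(\mu,\nu)/\lambda$ is bounded.
Hence Lemma~\ref{lem:cons}\,iii) gives $\|\hat p-p\|\to0$.

For the first two classes, $\|p\|\to a\Omega/H(r_0)<a/\theta$.
For the third, $\|m_{\xi^+}\|\to a\sqrt{\phi(2s)}/H(r_0)<a/\theta$.
In view of Lemma~\ref{lem:real}\,ii), the instance belongs to the required class for large $n$.

\textbf{Step 2:} \emph{Reduction from the clique problem.}
Given $G$ and $2\le k\le n$, it is NP-hard to decide whether $\kappa\ge k$.
Adding isolated vertices, we may assume that $n$ is large.
Take $\eta\coloneqq n^{-15}$ and a rational number
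\[
\Theta=H(r_0)+\tfrac12\tau^4\psi(r_0)(\pi_{k-1}+\pi_k)+O(\tau^5).
\]
To compute it, a difference quotient of $\phi''$ provides $\phi'''(r_0)$ up to $O(\tau)$.
We have $\tau^4n^{-2}=n^{-14}$ and $\tau^5=n^{-15}$.
So \eqref{eq:pi} and \eqref{eq:sup} give $\delta=0$ if $\kappa<k$, and $\delta\ge cn^{-14}\ge3\sqrt{\phi(0)}\,\eta$ if $\kappa\ge k$.
By Lemma~\ref{lem:cons},
\[
\kappa<k\ \Longrightarrow\ \Dl(\mu)\ge J(\sigma)-\tfrac12\lambda\eta^2,\qquad
\kappa\ge k\ \Longrightarrow\ \Dl(\mu)\le J(\sigma)-2\lambda\eta^2.
\]
The measures $\mu,\nu,\sigma$ and the number $J(\sigma)$ are computable in time polynomial in $n$.
Thus one evaluation with $\varepsilon=\lambda\eta^2/2$ decides whether $\kappa\ge k$.

\textbf{Step 3:} \emph{Gaussian kernels.}
Let $\phi(r)=\omega_0e^{-tr}$.
With $u\coloneqq\tau^3$, we replace $H$ and $\xi_0$ by
\[
H(r)\coloneqq(1+2tr)\phi(r),\qquad\xi_0\coloneqq\delta_0+\frac1{2tu^2}\sum_{j=1}^d\Big(e^{tu^2}(\delta_{ue_j}+\delta_{-ue_j})-2\delta_0\Big).
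\]
Then $H(0)>0$, and $H$ has the shape stated in Lemma~\ref{lem:profile} with $r_0=1/(2t)$.
Moreover,
\[
m_{\xi_0}(z)=\phi(|z|^2)\Big(1+\frac1{tu^2}\sum_{j=1}^d\big(\cosh(2tuz_j)-1\big)\Big)
\]
differs from $H(|z|^2)$ by at most $u^2t^{-1}\phi(|z|^2)\cosh(2t|z|)=O(\tau^6)$.
So \eqref{eq:base} holds, and with it the formula for $\sup p_G$.
All atoms of $\xi_G$ tend to the origin, so $p\to aH(0)/H(r_0)\in(0,a)$ on $\supp\xi$.
Since $\|\xi\|_{\TV}$ is polynomial in $n$, Step~2 applies with an inverse polynomial $\lambda$.
\end{proof}

A particle scheme needs the velocities rather than the value.
They are just as hard to compute.

\begin{corollary}[Euler steps]\label{cor:euler}
Under Assumption~\ref{ass:comp}, computing the velocities $-\nabla\hat p(x_i)$ up to $\varepsilon$ is NP-hard on the classes ii)--iv) of Theorem~\ref{thm:hard}.
\end{corollary}

\begin{proof}
For ii) and iii), take the instances from the proof of Theorem~\ref{thm:hard} for a slightly larger constant $\theta'>\theta$.
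They have $N=M$, and $Z$ has polynomial diameter.
Fix an integer $q$ with $2\theta\sqrt{\phi(0)}/q\le\lambda a(1-\theta/\theta')$.
Split $\mu$ into $q$ copies of weight $1/q$.
Move the copies to $\nu$ one after another, along the segments from $x_i$ to $y_i$.
Every measure $\mu'$ on this path is empirical and satisfies $d_K(\mu',\nu)\le d_K(\mu,\nu)+2\sqrt{\phi(0)}/q$, so \eqref{eq:A} holds throughout.
For iv), we simply take $q=1$.

By the chain rule, the derivative of $\Dl$ along the path is $\frac1{qN}\sum_i\langle\nabla\hat p(x_i'),y_i-x_i\rangle$.
Here the $x_i'$ are the moving particles, and $\hat p$ belongs to $\mu'$.
By \eqref{eq:der} and the Lipschitz continuity of $\mu'\mapsto\hat p$, this derivative has a polynomially bounded Lipschitz constant.
Since $\Dl(\nu)=0$, a Riemann sum with polynomially many velocity computations evaluates $\Dl(\mu)$.
\end{proof}

\subsection{Minimizers with Large Support}
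The last result needs no complexity assumption.
It rules out every representer theorem with polynomially many centers, wherever they are placed.

\begin{theorem}\label{thm:support}
For each of the classes i)--iii) of Theorem~\ref{thm:hard}, there is a constant $C$ such that, for all large $n$, the class contains an instance with $N,M,d\le n^C$ for which $\supp\hat\sigma\setminus Z$ has at least $2^n$ points.
In particular, $\hat p$ is not a linear combination of fewer than $2^n$ functions $K(\cdot,z)$, $z\in\R^d$.
\end{theorem}

\begin{proof}
We use Step~1 of the proof of Theorem~\ref{thm:hard} for the complete graph.
Choose $\Theta$ such that $\delta=n^{-30}$, and let $\eta\coloneqq n^{-31}$.
By Lemma~\ref{lem:cons}\,ii), there is a point $z\in\supp\hat\sigma\setminus Z$, and $\hat p(z)=a$ by Lemma~\ref{lem:gap}.
Lemma~\ref{lem:cons}\,iii) gives $\|\hat p-p\|=O(\tau^5)$, so $p_G(z)\ge\sup p_G-O(\tau^5)$.
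Lemma~\ref{lem:gadget} and \eqref{eq:pi} now show that $z\ne0$ and
\[
P(z/|z|)\ge\pi_n-O(\tau)>\pi_{n-1}.
\]
If a vertex coordinate of $z$ were zero, then \eqref{eq:pi} for the complete graph on the other vertices would give $P(z/|z|)\le\pi_{n-1}$.
Hence $z_1,\dots,z_n\ne0$.

For $\epsilon\in\{\pm1\}^n$, consider the orthogonal map that multiplies $z_i$ by $\epsilon_i$ and $z_{ij}$ by $\epsilon_i\epsilon_j$, and fixes the auxiliary coordinates.
It preserves $\xi_G$, and therefore $\mu$ and $\nu$ by Lemma~\ref{lem:real}\,iii).
By uniqueness, it preserves $\hat\sigma$.
The $2^n$ images of $z$ are distinct and lie in $\supp\hat\sigma\setminus Z$.
The last claim follows from $\lambda\hat p=m_{\mu-\hat\sigma}$ and the injectivity of the embedding.
\end{proof}

\begin{remark}[The geometric transition]
If \eqref{eq:B} holds with $\theta>\theta_*$, then Lemma~\ref{lem:doubling} for $h=\theta\hat p/a$ bounds the doubling constant of the contact set independently of $N$, $M$ and $d$.
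For $\theta<\theta_*$, no such bound exists.
Indeed, let $v\coloneqq z/|z|$ in the proof above.
Then \eqref{eq:CS} and $P(v)>\pi_{n-1}$ force $\sum_{i\le n}v_i^2\to\frac23$ and $\sum_{i\le n}v_i^4\to0$.
For independent random sign vectors $\epsilon,\epsilon'$, the sum $\sum_{i\le n}(\epsilon_i-\epsilon_i')^2v_i^2$ thus tends to $\frac43$ in probability.
So as $n$ grows, the contact set has arbitrarily many points in $B_{|z|}(0)$ at mutual distance larger than $|z|$.
\end{remark}

%--------------------------------------------------------------
\section{Conclusions and Limitations}\label{sec:concl}
%--------------------------------------------------------------
The constant $2\sqrt{\phi(0)}$ in \cite[Lem.~24]{SNRS} can be lowered to $\sqrt{\phi(0)}$ for the representer theorem, and to any number above $\theta_*$ for polynomial time computation.
The first value is optimal, and so is the second unless $\mathrm P=\mathrm{NP}$.
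A lower bound on $\lambda$ is therefore inherent to divergences with finite recession constant.

We have not decided the case $\theta=\theta_*$ for non-Gaussian kernels.
For an individual $f\ne f_{\TV}$, the threshold for \eqref{eq:B} is $\theta_*$, but we only locate the threshold for \eqref{eq:A} between $\theta_\circ$ and $\theta_*$.

Our lower bounds concern growing dimension, inverse polynomial accuracy and worst-case samples.
They do not show that typical flows pass through hard configurations.
Finally, the degree of the polynomial in Theorem~\ref{thm:alg} is large, and our bound on it diverges as $\theta\searrow\theta_*$.
A practical method for $\theta_*<\theta<\sqrt{\phi(0)}$ remains to be found.

\end{document}
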